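# Tight Approximation Ratios for Choosing Tucker Core Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A size-constrained Tucker decomposition of an order-$N$ tensor is computed by first choosing a core shape and then fitting factors. The known guarantee for the first step is a factor of $N$ in squared error, inherited from the HOSVD bound for the second step. We show that choosing the shape has its own, smaller constants. A new surrogate loss on the higher-order singular values achieves the ratio $(N+1)/2$, and for $N\ge3$ no deterministic rule that sees only these values does better. Given the tensor itself, a randomized polynomial-time algorithm achieves expected ratio $N/4+O(N^{2/3})$ and never exceeds the budget. The constant $1/4$ is optimal under the Small-Set Expansion Hypothesis, unless $\mathrm{NP}=\mathrm{RP}$. The new surrogate also applies to tree tensor networks.

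## 1 Introduction

Tucker decomposition compresses a tensor into a small core and one factor matrix per mode. Standard solvers take the dimensions of the core as input, so a user with limited memory must first decide how to divide it among the modes.

Ghadiri, Fahrbach, Fu, and Mirrokni (2023) formalized this decision. They measure a core shape by the error of the best decomposition with that shape. They then show that minimizing the sum of the discarded squared singular values, over all shapes within budget, gives an $N$-approximation.

This factor comes from the analysis of the truncated higher-order singular value decomposition (HOSVD), which is tight (Fahrbach and Ghadiri, 2025). However, a shape selector does not have to produce factors, or even estimate an error. It only has to avoid shapes that are much worse than some other shape. This suggests the following question:

> *If an algorithm only has to name the core shape, what is the best approximation ratio it can guarantee?*

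### 1.1 Our contributions and techniques

1. We improve the ratio from $N$ to $(N+1)/2$ by adding a multiple of the largest singular value tail to the surrogate loss (Theorem 3.4). For third-order tensors, the guarantee drops from 3 to 2. The analysis compares the losses of two shapes directly.

2. We prove that $(N+1)/2$ is optimal among deterministic rules based on higher-order singular values, for every $N\ge3$. The original surrogate can lose a factor arbitrarily close to $N$, so the change of objective is necessary (Theorem 3.5).

3. We determine the leading constant for randomized polynomial-time algorithms. We achieve $N/4+O(N^{2/3})$ by rounding a trimmed geometric mean of feasible shapes (Theorem 4.5). Conversely, beating $(N+1)/4$ would let one tell which of two graphs has a small non-expanding set (Theorem 3.6).

4. For tree tensor networks with $m$ edges, we improve the ratio from $m$ to $(m+1)/2$ (Theorem 5.2).

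As in Ghadiri et al. (2023), these ratios concern the best decomposition with the selected shape. We do not claim to compute that decomposition. The $N/4$ bound improves on $(N+1)/2$ only for very large $N$, and its purpose is to locate the complexity threshold.

### 1.2 Related works

**Core shape selection.** The factor $N$ of Ghadiri et al. (2023) is the best earlier guarantee we know for this problem. Krishnan and Schulz (2026) use the same surrogate and give conditions under which it leaves a mode at full rank. Guo et al. (2025) and Baba and Owhadi (2026) use sums of tails to search over tree networks. The latter also prove lower bounds for choosing the topology. In our lower bounds the topology is fixed and only the ranks are chosen.

**Prescribed ranks.** The HOSVD error bound is due to De Lathauwer et al. (2000); see also Hackbusch (2019). Fahrbach and Ghadiri (2025) prove it tight using sparse tensors in which one entry shared by all modes competes with $N$ separate entries. Our examples build on this contrast. Song et al. (2019) and Mahankali et al. (2022) give bicriteria tensor algorithms, which may enlarge the ranks.

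**Tools.** Lemma 4.2 applies the Frequent Directions argument (Liberty, 2013; Ghashami et al., 2016) once per mode, and we use it only as a subroutine. We also use the method of Frank and Wolfe (1956) and standard rounding of basic solutions (see Grandoni et al., 2014). Gandhi and Kortsarz (2015) relate small-set expansion to minimizing the number of edges touched by a vertex set. The last step of our hardness proof is the argument of Selman (1979) for selective sets.

## 2 Preliminaries

**Notation.** Fix $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ with mode-$n$ unfoldings $\mathbf X_{(n)}$. Norms of tensors and matrices are Frobenius norms. Core shapes are elements of $[I_1]\times\dots\times[I_N]$, written $\mathbf r=(R_1,\dots,R_N)$, $\mathbf s=(S_1,\dots,S_N)$, and so on. Their coordinatewise minimum is $\mathbf r\wedge\mathbf s$. We write $z_+=\max(z,0)$.

**Tucker decomposition.** The loss $L(\mathbf r)$ is the minimum of $\|\mathcal X-\mathcal T\|^2$ over tensors with $\operatorname{rank}\mathbf T_{(n)}\le R_n$ for all $n$. It is attained at
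$$\mathcal T=\mathbf P\mathcal X:=\mathcal X\times_1\mathbf P_1\times_2\dots\times_N\mathbf P_N$$
for some orthogonal projectors $\mathbf P_n$ of rank $R_n$. Thus $L(\mathbf r)=\|\mathcal X\|^2-\max_{\mathbf P}\|\mathbf P\mathcal X\|^2$.

**Core shape problem.** For a budget $c\ge1+\sum_nI_n$, the feasible shapes are
$$F=\Big\{\mathbf r:\ \prod_nR_n+\sum_nI_nR_n\le c\Big\}.$$
Let $\mathbf s^*$ minimize $L$ over $F$, and let $\mathrm{OPT}=L(\mathbf s^*)$. An algorithm has *ratio* $\rho$ if it always returns some $\mathbf r\in F$ and $\mathbb E\,L(\mathbf r)\le\rho\cdot\mathrm{OPT}$ on every input.

**Tails.** Let $\sigma^{(n)}_1\ge\sigma^{(n)}_2\ge\cdots$ be the singular values of $\mathbf X_{(n)}$, padded with zeros. Define
$$t_n(R)=\sum_{i>R}\big(\sigma_i^{(n)}\big)^2,\qquad \mathbf t(\mathbf r)=(t_1(R_1),\dots,t_N(R_N)).$$
We extend $t_n$ to real arguments by linear interpolation, so it is convex and non-increasing. The Eckart–Young theorem and the HOSVD bound (De Lathauwer et al., 2000, Property 10) give
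$$\|\mathbf t(\mathbf r)\|_\infty\le L(\mathbf r)\le\|\mathcal X-\widehat{\mathcal X}_{\mathrm{HOSVD}(\mathbf r)}\|^2\le\|\mathbf t(\mathbf r)\|_1.\tag{1}$$

**Model of computation.** The input is the dense tensor, with $M=\prod_nI_n$ entries. There are exactly $M$ shapes, so they can be enumerated in polynomial time. Our algorithms treat real arithmetic, elementary functions, and SVDs as exact. Our hardness result uses integer tensors in the Turing model.

## 3 Reduction to comparing tails

### 3.1 Comparing two core shapes

The two ends of (1) can differ by a factor of $N$. The next lemma shows that this uncertainty is not independent across shapes.

**Lemma 3.1.** *For all shapes $\mathbf r$ and $\mathbf s$,*
$$L(\mathbf r)\le L(\mathbf s)+\sum_n\big(t_n(R_n)-t_n(S_n)\big)_+.$$

*Proof.* Let $\mathcal T=\mathbf P\mathcal X$ be optimal for $\mathbf s$. The matrix $\mathbf T_{(n)}$ is $\mathbf X_{(n)}$ multiplied by an orthogonal projector on each side. Its $i$-th singular value is therefore at most $\sigma_i^{(n)}$, and it is zero for $i>S_n$.

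Apply the HOSVD to $\mathcal T$ inside the range of $\mathbf P$, with shape $\mathbf r\wedge\mathbf s$. The result $\mathcal T'$ satisfies
$$\|\mathcal T-\mathcal T'\|^2\le\sum_n\sum_{R_n<i\le S_n}\big(\sigma_i^{(n)}\big)^2=\sum_n\big(t_n(R_n)-t_n(S_n)\big)_+.$$
Since $\mathcal X-\mathcal T$ is orthogonal to the range of $\mathbf P$, we have $\|\mathcal X-\mathcal T'\|^2=L(\mathbf s)+\|\mathcal T-\mathcal T'\|^2$. ∎

**Lemma 3.2.** *For all shapes $\mathbf r$ and $\mathbf s$, we have $L(\mathbf r\wedge\mathbf s)\le L(\mathbf r)+L(\mathbf s)$.*

*Proof.* Let $\mathbf P\mathcal X$ be optimal for $\mathbf r$, and let $\mathcal T$ be optimal for $\mathbf s$. Then $\mathbf P\mathcal T$ has multilinear rank at most $\mathbf r\wedge\mathbf s$, and
$$\|\mathcal X-\mathbf P\mathcal T\|^2=\|\mathcal X-\mathbf P\mathcal X\|^2+\|\mathbf P(\mathcal X-\mathcal T)\|^2\le L(\mathbf r)+L(\mathbf s).\qquad∎$$

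### 3.2 Balanced surrogate loss

The surrogate of Ghadiri et al. (2023) is $\|\mathbf t(\mathbf r)\|_1$. Ours uses both ends of (1).

**Definition 3.3.** The *balanced surrogate loss* is
$$\Phi(\mathbf r)=\|\mathbf t(\mathbf r)\|_1+\frac N2\|\mathbf t(\mathbf r)\|_\infty.$$

Given the singular values, enumeration minimizes $\Phi$ over $F$ in $O(NM)$ operations.

**Theorem 3.4.** *Every minimizer $\mathbf r$ of $\Phi$ over $F$ satisfies*
$$L(\mathbf r)\le\frac{N+1}2\,\mathrm{OPT}.$$
*The truncated HOSVD at this shape still has error at most $N\cdot\mathrm{OPT}$.*

*Proof.* Let $\mathbf x=\mathbf t(\mathbf r)$ and $\mathbf y=\mathbf t(\mathbf s^*)$, and set
$$p=\|\mathbf x\|_\infty,\quad q=\|\mathbf y\|_\infty,\quad u=\sum_n(x_n-y_n)_+,\quad v=\sum_n(y_n-x_n)_+.$$
By (1), $q\le\mathrm{OPT}$. If $u\le(N-1)q/2$, the first claim follows from Lemma 3.1. So assume $u>(N-1)q/2$.

Let $a$ be the number of modes with $x_n>y_n$. Then
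$$u+\|\mathbf y\|_1=\sum_n\max(x_n,y_n)\le ap+(N-a)q.$$
The inequality $\Phi(\mathbf r)\le\Phi(\mathbf s^*)$ says that
$$u-v=\|\mathbf x\|_1-\|\mathbf y\|_1\le\frac N2(q-p).\tag{2}$$
Adding the two gives
$$u+\|\mathbf x\|_1\le Nq+(a-N/2)(p-q).$$
The last term is at most zero in both of the possible cases:

- If $p\le q$, then $aq\ge ap\ge u>(N-1)q/2$. Since $2a$ is an integer, $a\ge N/2$.
- If $p>q$, then (2) gives $(N-a)q\ge v\ge u>(N-1)q/2$, so $a\le N/2$.

Hence $L(\mathbf r)\le\|\mathbf x\|_1\le Nq-u\le(N+1)q/2$.

The second claim follows from (1) and $\frac32\|\mathbf x\|_1\le\Phi(\mathbf r)\le\Phi(\mathbf s^*)\le\frac32Nq$. ∎

### 3.3 Lower bounds

A *spectral rule* is any deterministic map from the dimensions, the budget, and the values $\sigma_i^{(n)}$ to a feasible shape. Its running time is unrestricted.

**Theorem 3.5.** *For $N\ge3$, every spectral rule has ratio at least $(N+1)/2$. The rule that minimizes $\|\mathbf t(\mathbf r)\|_1$ has worst-case ratio exactly $N$.*

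The *expansion* of a vertex set in a regular graph is the probability that one random walk step from a uniformly random vertex of the set leaves the set. The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish these two cases for a regular graph on a vertex set $V$:

- **Yes:** some set of size $\delta|V|$ has expansion at most $\eta$.
- **No:** every set of size $\delta|V|$ has expansion at least $1-\eta$.

**Theorem 3.6.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\ne\mathrm{RP}$. For every fixed $N\ge4$ and $\varepsilon>0$, no randomized polynomial-time algorithm has ratio $(\lfloor N/2\rfloor+1)/2-\varepsilon$. In particular, none has ratio below $(N+1)/4$.*

Both theorems are proved in Appendix A. The next section matches Theorem 3.6 up to a lower-order term.

## 4 Algorithm

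### 4.1 Warm-up: Averaging core shapes

Suppose that ranks could be fractional and that only the factor matrices counted toward the budget. An average of feasible shapes would then be feasible, and by convexity its tails would be at most the average tails. In view of Lemma 3.1, we would want an average tail vector that exceeds $\mathbf t(\mathbf s^*)$ by little. Such a vector can be found without knowing $\mathbf s^*$.

**Lemma 4.1.** *Suppose we are given numbers $\ell(\mathbf s)$ with $\|\mathbf t(\mathbf s)\|_\infty\le\ell(\mathbf s)\le L(\mathbf s)$ for all $\mathbf s\in F$. Assume $\mu:=\min_F\ell>0$, and let $C=\{\mathbf s\in F:\ell(\mathbf s)\le4\mu\}$. In polynomial time we can find a distribution $\pi$ on $C$ such that $\mathbf x=\mathbb E_\pi\mathbf t(\mathbf s)$ satisfies*
$$\sum_n\big(x_n-t_n(S_n^*)\big)_+\le(N/4+1)\,\mathrm{OPT}.$$

*Proof.* Start with the point mass at a minimizer of $\ell$, so that $\|\mathbf x\|_2^2\le N\mu^2$. Let $\beta=1/(16N)$. While some $\mathbf s\in C$ has $\langle\mathbf x,\mathbf x-\mathbf t(\mathbf s)\rangle>\mu^2$, scale $\pi$ by $1-\beta$ and add mass $\beta$ at $\mathbf s$.

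Since $\|\mathbf x-\mathbf t(\mathbf s)\|_2^2\le16N\mu^2$, each step decreases $\|\mathbf x\|_2^2$ by at least $2\beta\mu^2-16N\beta^2\mu^2=\beta\mu^2$. The loop therefore ends within $16N^2$ steps. At that point $\|\mathbf x\|_1\le\sqrt N\|\mathbf x\|_2\le N\mu$.

If $\mathbf s^*\notin C$, then $\mathrm{OPT}>4\mu$, and the bound $\|\mathbf x\|_1\le N\mu$ proves the claim.

Otherwise, we use the inequality
$$\lambda(x-y)_+\le\lambda^2/4+x(x-y)\qquad(x\ge0,\ 0\le y\le\lambda).$$
For $x\ge y$, it follows from $\lambda(x-y)\le\lambda^2/4+(x-y)^2$. For $x<y$, it follows from $x(y-x)\le y^2/4$. Sum it over the modes with $\lambda=\mathrm{OPT}$ and $y=t_n(S_n^*)$. By the stopping condition, the right-hand sides add up to at most $N\lambda^2/4+\mu^2$. Dividing by $\lambda\ge\mu$ completes the proof. ∎

### 4.2 An asymptotically optimal algorithm

Averaging fails once the core is charged. For example, the mean of $(R,R,1,1)$ and $(1,1,R,R)$ has a core with about $R^4/16$ entries. The geometric mean respects the budget, but its tails can be much larger than the average tails.

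We handle each mode in one of two ways. If the geometric mean is close to a low quantile of the ranks, its tail is at most the average tail plus a small error. If it is well above that quantile, it exceeds the corresponding rank of a shape whose loss we can certify to be small. The following lemmas supply the certificate, the tail bound, and the final rounding. They are proved in Appendix B.

For $\gamma>0$, let $\mathbf s^\gamma$ be the shape with entries $\min(I_n,\lfloor(1+\gamma)S_n\rfloor)$. It need not be feasible.

**Lemma 4.2.** *Using $N$ SVDs, we can compute a number $\Delta(\mathbf s)$ with*
$$L(\mathbf s^\gamma)\le\Delta(\mathbf s)\le(1+1/\gamma)L(\mathbf s).$$

**Lemma 4.3.** *Let $Q>0$, and let $t:[Q,\infty)\to[0,B]$ be convex and non-increasing. Let $S\ge Q$ be a finitely supported random variable whose geometric mean $G=\exp\mathbb E\ln S$ is at most $(1+\gamma)Q$. Then $t(G)\le\mathbb E\,t(S)+B\gamma/2$.*

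**Lemma 4.4.** *Let $\pi$ be a distribution on $F$. For each $n$, suppose we are given the distribution of a random variable $Z_n\in[I_n]$ with*
$$\mathbb EZ_n\le\mathbb E_\pi S_n\qquad\text{and}\qquad\mathbb E\ln Z_n\le\mathbb E_\pi\ln S_n.$$
*In polynomial time we can sample $\mathbf r\in F$, with each $R_n$ in the support of $Z_n$, such that*
$$\mathbb E\sum_n\psi_n(R_n)\le\sum_n\mathbb E\,\psi_n(Z_n)+2B$$
*for all functions $\psi_n$ that map these supports into $[0,B]$.*

**Algorithm 1** (`GeometricCoreShape`). *Input:* tensor $\mathcal X$ and budget $c$.

1. Set $k=\lfloor N^{1/3}\rfloor$ and $\gamma=1/k$.
2. For each $\mathbf s\in F$, compute $\ell(\mathbf s)=\max\{\|\mathbf t(\mathbf s)\|_\infty,\ \Delta(\mathbf s)/(k+1)\}$. If some $\ell(\mathbf s)=0$, return $\mathbf s$.
3. Compute the distribution $\pi$ of Lemma 4.1.
4. Draw $\mathbf s_1,\dots,\mathbf s_k$ independently from $\pi$, and set $\mathbf q=\mathbf s_1\wedge\dots\wedge\mathbf s_k$.
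5. For each $n$, let $b_n$ be the least value of $S_n$ on the support of $\pi$, and set
$$\alpha_n=\Pr\nolimits_\pi[S_n<Q_n],\qquad G_n=\exp\mathbb E_\pi[\ln S_n\mid S_n\ge Q_n].$$
6. Let $Z_n=b_n$ with probability $\alpha_n$. Otherwise, let $Z_n$ be $\lfloor G_n\rfloor$ or $\lceil G_n\rceil$, with conditional mean $G_n$.
7. Return the shape given by Lemma 4.4 for these distributions.

**Theorem 4.5.** *Algorithm 1 runs in time $\mathrm{poly}(M,N)$, always returns a shape $\mathbf r\in F$, and satisfies*
$$\mathbb E\,L(\mathbf r)\le\Big(\frac N4+16N^{2/3}+10\Big)\mathrm{OPT}.$$

*Proof.* A shape returned in step 2 has zero loss by (1), so assume $\mu=\min_F\ell>0$. By (1) and Lemma 4.2, the function $\ell$ meets the hypothesis of Lemma 4.1, and $\mu\le\mathrm{OPT}$. Step 2 uses $O(NM)$ SVDs, and the remaining steps take polynomial time.

*Feasibility.* Condition on the samples in step 4. Rounding $G_n$ preserves its mean and does not increase its expected logarithm. Also, $G_n\le\mathbb E_\pi[S_n\mid S_n\ge Q_n]$, and $b_n\le S_n$ on the support of $\pi$. Therefore
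$$\mathbb EZ_n=\alpha_nb_n+(1-\alpha_n)G_n\le\mathbb E_\pi S_n,$$
$$\mathbb E\ln Z_n\le\alpha_n\ln b_n+(1-\alpha_n)\ln G_n\le\mathbb E_\pi\ln S_n.$$
Thus Lemma 4.4 applies.

*A comparison shape.* Let $\mathbf u=\mathbf q^\gamma=\mathbf s_1^\gamma\wedge\dots\wedge\mathbf s_k^\gamma$ and $\mathbf w=\mathbf s^*\wedge\mathbf u$. Each sample lies in $C$, so $L(\mathbf s_j^\gamma)\le\Delta(\mathbf s_j)\le4\mu(k+1)$. Lemma 3.2 gives
$$L(\mathbf w)\le\mathrm{OPT}+4\mu k(k+1).\tag{3}$$
Define $\psi_n(z)=(t_n(z)-t_n(W_n))_+$. By Lemma 3.1,
$$L(\mathbf r)\le L(\mathbf w)+\sum_n\psi_n(R_n).\tag{4}$$

*The cost of one mode.* For $z\ge b_n$ we have $0\le\psi_n(z)\le t_n(b_n)\le4\mu$. Since $W_n$ is an integer, $\psi_n$ is linear between consecutive integers. Hence
$$\mathbb E\,\psi_n(Z_n)\le4\mu\alpha_n+\psi_n(G_n).$$
If $G_n\ge U_n$, then $G_n\ge W_n$ and $\psi_n(G_n)=0$. Otherwise $G_n\le(1+\gamma)Q_n$, and Lemma 4.3 gives
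$$t_n(G_n)\le\mathbb E_\pi[t_n(S_n)\mid S_n\ge Q_n]+2\mu\gamma\le x_n+2\mu\gamma.$$
Here $x_n=\mathbb E_\pi t_n(S_n)$, and the last step holds because $t_n$ is non-increasing. Since $t_n(W_n)\ge t_n(S_n^*)$, in both cases
$$\mathbb E\,\psi_n(Z_n)\le\big(x_n-t_n(S_n^*)\big)_++4\mu\alpha_n+2\mu\gamma.\tag{5}$$

*Summing up.* Now average over step 4. The mean of $\alpha_n$ is the probability that a fresh sample is strictly smaller in mode $n$ than $k$ others. By symmetry, this is at most $1/(k+1)$. Combining (3)–(5), Lemma 4.1, and Lemma 4.4 with $B=4\mu$ gives
$$\mathbb E\,L(\mathbf r)\le\Big(\frac N4+2\Big)\mathrm{OPT}+\mu\Big(4k(k+1)+\frac{4N}{k+1}+\frac{2N}k+8\Big).$$
The first three terms in the last bracket are at most $8N^{2/3}$, $4N^{2/3}$, and $4N^{2/3}$, respectively. ∎

**Remark 4.6.** We do not know whether a deterministic polynomial-time algorithm can achieve $N/4+o(N)$. By Theorem 3.5, it would have to use more than the higher-order singular values.

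## 5 Tree tensor network decompositions

Consider a tree tensor network with $m$ edges. Each edge $e$ cuts off a set of modes $A_e\subseteq[N]$, and any two of these sets are nested or disjoint. With bond dimensions $\mathbf r=(R_e)$, the network represents exactly the tensors whose matricizations satisfy $\operatorname{rank}\mathbf T_{(A_e)}\le R_e$ for all $e$ (Hackbusch, 2019, Chapter 11).

Let $L(\mathbf r)$ be the squared distance from $\mathcal X$ to this closed set. Define $\sigma_i^{(e)}$ and the tails $t_e$ from $\mathbf X_{(A_e)}$.

**Lemma 5.1.** *Decreasing $R_e$ by one increases $L(\mathbf r)$ by at most $\big(\sigma^{(e)}_{R_e}\big)^2$.*

*Proof.* Let $\mathcal T$ be optimal for $\mathbf r$. Let $H$ be the linear space of tensors whose $A_e$-matricization has its column space and row space inside those of $\mathbf T_{(A_e)}$.

Each element of $H$ can be obtained from $\mathcal T$ by a linear map acting only on the modes in $A_e$. It can also be obtained by a map acting only on the complementary modes. For any other edge, one of these two sets of modes lies entirely on one side of its cut, so the rank across that cut does not increase. Thus every element of $H$ is representable with bond dimensions $\mathbf r$.

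By optimality, $\mathcal T$ is the orthogonal projection of $\mathcal X$ onto $H$. In particular, the $R_e$-th singular value of $\mathbf T_{(A_e)}$ is at most $\sigma_{R_e}^{(e)}$. Setting it to zero keeps the tensor in $H$, and the claim follows from the Pythagorean theorem. ∎

**Theorem 5.2.** *Over any finite set of feasible bond dimensions, a minimizer of $\|\mathbf t(\mathbf r)\|_1+\frac m2\|\mathbf t(\mathbf r)\|_\infty$ has loss at most $(m+1)/2$ times the optimum.*

*Proof.* Applying Lemma 5.1 repeatedly from $\mathbf s$ down to $\mathbf r\wedge\mathbf s$ gives the inequality of Lemma 3.1. Taking $\mathbf s$ to be the full ranks gives $L(\mathbf r)\le\|\mathbf t(\mathbf r)\|_1$, and Eckart–Young gives $L(\mathbf r)\ge\|\mathbf t(\mathbf r)\|_\infty$. The proof of the first claim of Theorem 3.4 uses only these three facts. ∎

For a fixed tree, enumeration finds the minimizer in polynomial time. For tensor trains, the ratio improves from $N-1$ to $N/2$.

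## A Missing analysis from Section 3

### A.1 From edge systems to tensors

Let $N\ge3$ and let $V$ be a finite set. An *edge* $e$ consists of a nonempty domain $\operatorname{dom}(e)\subseteq[N]$ and a vertex $e_n\in V$ for each $n\in\operatorname{dom}(e)$. It is a *singleton* if its domain has one element. An *edge system* is a multiset of $m\ge1$ edges, at most one of which has domain $[N]$. The *mode-$n$ degree* of $v$ is the number of edges with $e_n=v$.

Deleting sets $U_1,\dots,U_N\subseteq V$ *hits* an edge $e$ if $e_n\in U_n$ for some $n\in\operatorname{dom}(e)$. For $\mathbf d\in\{0,\dots,|V|\}^N$, let $\operatorname{hit}(\mathbf d)$ be the least number of edges hit when $|U_n|=d_n$ for all $n$.

**Lemma A.1.** *Let an edge system, an integer $0\le K\le N|V|$, and $\xi\in(0,1]$ be given. There are an integer tensor with all dimensions equal to some $I$, and a budget $c$, such that the shapes $\mathbf r(\mathbf d)=(I-d_1,\dots,I-d_N)$ have the following properties.*

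1. *The shape $\mathbf r(\mathbf d)$ is feasible if and only if $\sum_nd_n\ge K$.*
2. *We have $\operatorname{hit}(\mathbf d)-\xi\le L(\mathbf r(\mathbf d))\le\operatorname{hit}(\mathbf d)$. Every shape not of this form has a tail, and hence a loss, of at least $Nm$.*
3. *If no two edges have a common vertex in each of $N-1$ modes, then the mode-$n$ singular values depend only on $(N,|V|,m,K,\xi)$ and the multiset of mode-$n$ degrees.*

*The values $I$ and $c$ depend only on $(N,|V|,m,K)$. For fixed $N$ and $\xi$, the construction takes polynomial time.*

*Proof.* Set
$$J=N|V|-K,\qquad D=Nm+J^2+1,\qquad I=D+|V|,\qquad h=\lceil2NDm^3/\xi\rceil.$$
Index each mode by the disjoint union of $[D]$ and $V$. Give each pair $(e,n)$ with $n\notin\operatorname{dom}(e)$ its own label in $[D]$, with all labels distinct.

The tensor has an entry $h$ at $(i,\dots,i)$ for each $i\in[D]$. For each edge $e$, it has an entry 1 whose $n$-th index is $e_n$ if $n\in\operatorname{dom}(e)$, and the label of $(e,n)$ otherwise. All other entries are zero. Distinct edges occupy distinct positions. Each diagonal entry $h$ differs from every other nonzero entry in at least $N-1\ge2$ indices.

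*Property 1.* Let
$$c=D^N+(J+1)D^{N-1}-1+I(ND+J).$$
Write $\kappa_n=|V|-d_n$, so that $R_n=D+\kappa_n$. If $\sum_n\kappa_n\le J$, the core size is at most
$$D^Ne^{J/D}\le D^N+JD^{N-1}+J^2D^{N-2}<D^N+(J+1)D^{N-1},$$
and the factors cost at most $I(ND+J)$. If $\sum_n\kappa_n>J$, the core size is at least $D^N+(J+1)D^{N-1}$, and the factors cost more than $I(ND+J)$.

*Property 2.* Each unfolding has the columns $h\mathbf e_i$ for $i\in[D]$. Thus $R_n<D$ implies $t_n(R_n)\ge h^2\ge Nm$. Coordinate projections give $L(\mathbf r(\mathbf d))\le\operatorname{hit}(\mathbf d)\le m$.

For the lower bound, let $\mathbf P$ be optimal for $\mathbf r(\mathbf d)$, and set $\theta=\sqrt m/h$. For $i\in[D]$,
$$h^2\|\mathbf e_i-\mathbf P_n\mathbf e_i\|^2\le\|\mathbf X_{(n)}-\mathbf P_n\mathbf X_{(n)}\|^2\le m.$$
It follows that $(\mathbf P_n)_{ii}\ge1-\theta^2$, and that $|(\mathbf P_n)_{ij}|\le\theta$ for $j\ne i$.

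Expand $\|\mathbf P\mathcal X\|^2=\langle\mathcal X,\mathbf P\mathcal X\rangle$ over pairs of nonzero entries:

- Pairs of diagonal entries contribute at most $Dh^2$ in total, since $\mathbf P$ is a projector.
- Pairs of a diagonal entry and an edge contribute at most $2Dmh\theta^2$.
- Pairs of distinct edges contribute at most $m^2\theta$, since in some mode one of them has a label that the other does not.
- Edges paired with themselves contribute at most $\sum_e\prod_{n\in\operatorname{dom}(e)}f_n(e_n)$, where $f_n(v)=(\mathbf P_n)_{vv}\in[0,1]$.

Taking the trace of $\mathbf P_n$ gives $\sum_vf_n(v)\le\kappa_n+D\theta^2$. Lower the values of each $f_n$ by a total of at most $D\theta^2$, so that they sum to at most $\kappa_n$. This changes the last contribution by at most $mND\theta^2$.

That contribution is affine in each $f_n$, and the polytope $\{f\in[0,1]^V:\sum_vf(v)\le\kappa_n\}$ has integral vertices. After the lowering, it is therefore at most $m-\operatorname{hit}(\mathbf d)$. Since $\|\mathcal X\|^2=Dh^2+m$,
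$$L(\mathbf r(\mathbf d))\ge\operatorname{hit}(\mathbf d)-\frac{2Dm^2}h-\frac{m^{5/2}}h-\frac{NDm^2}{h^2}\ge\operatorname{hit}(\mathbf d)-\xi.$$

*Property 3.* Under the hypothesis, any two nonzero entries differ in at least two indices, so $\mathbf X_{(n)}\mathbf X_{(n)}^\top$ is diagonal. Its entries on $V$ are the mode-$n$ degrees. On $[D]$, it has one entry $h^2+1$ for each edge whose domain omits $n$, and the remaining entries are $h^2$. The number of such edges is $m$ minus the sum of the mode-$n$ degrees. ∎

### A.2 Proof of Theorem 3.5

We construct edge systems indexed by the sets $B\subseteq[N]$ of size $\lceil N/2\rceil$. They satisfy the hypothesis of property 3 and have the same parameters and degrees. A spectral rule therefore returns the same shape for every $B$. If this shape is not of the form $\mathbf r(\mathbf d)$, its loss is at least $Nm\ge N\cdot\mathrm{OPT}$. So assume that it is $\mathbf r(\mathbf d)$.

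**Odd order $N=2a+1$.** Let $V$ have one vertex, and let $K=a+1$. Use one edge with domain $B$ and one singleton in each mode outside $B$. All degrees equal 1. Deleting the vertex in the modes of $B$ shows that $\mathrm{OPT}\le1$.

The rule has $d_n=0$ in at most $a$ modes. Choose $B$ to contain all of them. Then all $a+1$ edges are hit, so the ratio is at least $(N+1)/2-\xi$. Now let $\xi\to0$.

**Even order $N=2a\ge4$.** Let $V=\{*\}\cup[g]$ and $K=Ng+a$. Use the following edges:

- For each $(n,j)\in[N]\times[g]$, one edge with vertex $j$ in mode $n$ and vertex $*$ in every mode of $B\setminus\{n\}$.
- For each $n\notin B$, a total of $(N-1)g$ singletons at $*$ in mode $n$.

In every mode, $*$ has degree $(N-1)g$ and all other vertices have degree 1. Domains have size at most $a+1\le N-1$, and two edges have common vertices in at most $a\le N-2$ modes. Deleting $[g]$ in all modes and $*$ in the modes of $B$ shows that $\mathrm{OPT}\le Ng$.

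The rule keeps at most $N|V|-K=a$ vertices in total. Choose $B$ to contain every mode with $d_n<|V|$. Then all singletons are hit, and the edge $(n,j)$ is hit whenever $j$ is deleted in mode $n$. The ratio is at least
$$\frac{a(N-1)g+Ng-a-\xi}{Ng}=\frac{N+1}2-\frac{a+\xi}{Ng}.$$
Now let $g\to\infty$.

**The original surrogate.** Let $V=[N+1]$ and $K=N$. Use one edge with vertex $N+1$ in every mode, and one singleton at every other vertex of every mode. Deleting vertex $N+1$ everywhere gives $\mathrm{OPT}\le1$. Each $\mathbf r(\mathbf d)$ has surrogate loss $\sum_nd_n$, and all other shapes have surrogate loss greater than $N$.

The shape $\mathbf r(N,0,\dots,0)$ is thus a minimizer, and its loss is at least $N-\xi$. Slightly decreasing the $N$ singleton entries of mode 1 keeps all the matrices $\mathbf X_{(n)}\mathbf X_{(n)}^\top$ diagonal and makes it the unique minimizer. Losses are continuous in $\mathcal X$, so the ratio can be arbitrarily close to $N$. It is at most $N$ by (1). ∎

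### A.3 Hardness

We prove Theorem 3.6. Let $a=\lfloor N/2\rfloor\ge2$, and suppose an algorithm has ratio $(a+1)/2-\varepsilon$, where $0<\varepsilon\le1/2$. Set $\eta=\varepsilon/(12a^4)$, and take $\delta$ from the hypothesis.

We first show how to identify the Yes instance among two graphs $G_0,G_1$, given that one is a Yes instance and the other is a No instance. We may assume that $\delta|V|$ is an integer of size at least 2 for both graphs, since otherwise one of them can be decided directly.

**A property of No instances.** Let $(u,v)$ be a uniformly random directed edge of a No instance. We claim that all $f,g:V\to[0,1]$ with means at most $a\delta$ satisfy
$$\mathbb E\,f(u)g(v)\le8a^2\eta\delta.\tag{6}$$
By bilinearity, it suffices to consider indicator functions. Let $k=\delta|V|$, and let $U$ be the union of their supports, so that $|U|\le2ak$.

Any set of at most $k$ vertices contains at most an $\eta\delta$ fraction of the edges. If $|U|>k$, a random $k$-subset of $U$ retains each edge inside $U$ with probability at least $k(k-1)/(2ak)^2\ge1/(8a^2)$. In either case, $U$ contains at most an $8a^2\eta\delta$ fraction of the edges. This proves (6).

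We can make $G_0$ and $G_1$ have the same vertex set $V$ and the same degree. To do so, replace vertices by equal-sized clouds and edges by complete bipartite graphs, and then duplicate edges uniformly. These operations preserve the Yes property. They also preserve (6), as one sees by averaging $f$ and $g$ over clouds.

**The edge system.** Choose disjoint sets $A_0,A_1$ of $a$ modes each. For each walk $(v_1,\dots,v_a)$ in $G_b$, counted with multiplicity, create an edge with domain $A_b$ and these vertices in order. Each graph contributes the same number $m_0$ of edges. If $N$ is odd, put $m_0/|V|$ singletons at every vertex of the remaining mode.

Apply Lemma A.1 with $K=a\delta|V|$ and $\xi=\eta$, and run the algorithm to get a shape $\mathbf r$. From it we obtain a vector $\mathbf d$ with
$$\sum_nd_n=K\qquad\text{and}\qquad\operatorname{hit}(\mathbf d)\le L(\mathbf r)+\eta.\tag{7}$$
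If $\mathbf r=\mathbf r(\mathbf d')$, we lower entries of $\mathbf d'$ until their sum is $K$. Otherwise $L(\mathbf r)\ge m$, and any $\mathbf d$ with sum $K$ works. Define
$$z_b=\frac1{\delta|V|}\sum_{n\in A_b}d_n,\qquad\text{so that }z_0+z_1\le a.$$

**The output favors the Yes instance.** Suppose that $G_b$ is the Yes instance. Delete its non-expanding set in every mode of $A_b$. A stationary walk starts in this set with probability $\delta$, and enters it at any given step with probability at most $\eta\delta$. Hence
$$\mathrm{OPT}\le(1+a\eta)\,\delta m_0.\tag{8}$$

Now delete arbitrary sets of sizes $d_n$. Each has size at most $a\delta|V|$.

- The largest set in a mode of $A_b$ hits at least $(z_b/a)\delta m_0$ edges from $G_b$.
- The remaining mode, if present, contributes exactly $(a-z_0-z_1)\delta m_0$ hit edges. This quantity is zero when $N$ is even.
- In $G_{1-b}$, consider positions $i<j$ with deleted sets $U,U'$. Apply (6) to $f=\mathbf 1_U$ and $g(v)=\Pr[v_j\in U'\mid v_{i+1}=v]$. This gives $\Pr[v_i\in U,\ v_j\in U']\le8a^2\eta\delta$. By the Bonferroni inequality, at least $(z_{1-b}-4a^4\eta)\delta m_0$ edges from $G_{1-b}$ are hit.

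Therefore
$$\operatorname{hit}(\mathbf d)\ge\big(a-(1-1/a)z_b-4a^4\eta\big)\delta m_0.$$
Combining this with (7), (8), the assumed ratio, and $\delta m_0\ge1$ gives
$$a-(1-1/a)\,\mathbb Ez_b-5a^4\eta\le\frac{a+1}2-\varepsilon+a^2\eta.$$
By the choice of $\eta$, we get $\mathbb Ez_b\ge a/2+\varepsilon/2$, and so $\mathbb Ez_{1-b}\le a/2-\varepsilon/2$. Both variables lie in $[0,a]$. Comparing their averages over independent runs identifies $b$, with error probability exponentially small in the number of runs.

**Solving SAT.** Given a formula, fix its variables one at a time. At each step, map the two restricted formulas to graphs $G_0,G_1$ using the reduction in the hypothesis, and keep the restriction selected by the procedure above.

If exactly one restriction is satisfiable, we keep it with high probability. If both are, either choice is safe. A satisfiable formula therefore yields a satisfying assignment with high probability, and we can check this assignment. Thus $\mathrm{NP}=\mathrm{RP}$. ∎

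## B Missing analysis from Section 4

### B.1 Proof of Lemma 4.2

Let $K_n=\lfloor(1+\gamma)S_n\rfloor+1$ and $\mathcal X^0=\mathcal X$. For $n=1,\dots,N$, let $\mathbf Y$ be the mode-$n$ unfolding of $\mathcal X^{n-1}$. Let $\sigma_i$ be its singular values, padded with zeros, and let $\mathbf u_i$ be its left singular vectors. Set
$$\theta_n=\sigma_{K_n}^2,\qquad\mathbf B_n=\sum_{i:\,\sigma_i^2>\theta_n}\sqrt{1-\theta_n/\sigma_i^2}\;\mathbf u_i\mathbf u_i^\top,\qquad\mathcal X^n=\mathcal X^{n-1}\times_n\mathbf B_n.$$
This replaces each $\sigma_i^2$ by $(\sigma_i^2-\theta_n)_+$. Define $\Delta=\|\mathcal X\|^2-\|\mathcal X^N\|^2$.

Each $\mathbf B_n$ is a symmetric contraction of rank at most $\min(I_n,K_n-1)$. If $\mathbf P_n$ projects onto its range, then $\mathbf B_n=\mathbf B_n\mathbf P_n$, so $\|\mathcal X^N\|\le\|\mathbf P\mathcal X\|$. Hence $L(\mathbf s^\gamma)\le\Delta$.

For the other inequality, step $n$ decreases the squared norm by at least $K_n\theta_n$. Thus
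$$\Delta\ge(1+\gamma)\sum_nS_n\theta_n.\tag{9}$$

Let $E_n=\max\|\mathbf P\mathcal X^n\|^2$, where the maximum is over projectors with ranks $\mathbf s$. Take optimal projectors for $\mathcal X^{n-1}$, and let $\mathbf\Pi$ be the Kronecker product of those outside mode $n$. Then $E_{n-1}$ is the sum of the top $S_n$ eigenvalues of $\mathbf\Pi\mathbf Y^\top\mathbf Y\mathbf\Pi$. The corresponding sum for $\mathbf Y'=\mathbf B_n\mathbf Y$ is at most $E_n$.

Since $\mathbf Y'^\top\mathbf Y'\succeq\mathbf Y^\top\mathbf Y-\theta_n\mathbf I$, Weyl's inequality gives $E_n\ge E_{n-1}-S_n\theta_n$. Together with (9),
$$\|\mathcal X\|^2-\Delta=\|\mathcal X^N\|^2\ge E_N\ge\|\mathcal X\|^2-L(\mathbf s)-\frac{\Delta}{1+\gamma}.$$
Rearranging gives $\Delta\le(1+1/\gamma)L(\mathbf s)$. ∎

### B.2 Proof of Lemma 4.3

Rescale so that $Q=1$, and let $h=\ln G\in[0,\gamma]$. If $h=0$, then $S=1$ almost surely and the claim is immediate. Otherwise, take a supporting line of $t$ at $G$. If it is horizontal, then $t(S)\ge t(G)$ and we are done.

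In the remaining case, the line has the form $z\mapsto B'(1-(z-1)/\beta)$ with $\beta>0$ and $0<B'\le t(1)\le B$. For every $w\ge0$,
$$t(e^w)\ge B'\Big(1-\frac w{\ln(1+\beta)}\Big).$$
For $w\le\ln(1+\beta)$, this holds because convexity gives $(e^w-1)/\beta\le w/\ln(1+\beta)$. For larger $w$, the right-hand side is negative.

Take expectations with $w=\ln S$, and use $t(G)=B'(1-(e^h-1)/\beta)\le B'(1-h/\beta)$. We get
$$t(G)-\mathbb E\,t(S)\le B'h\Big(\frac1{\ln(1+\beta)}-\frac1\beta\Big)\le\frac{B\gamma}2,$$
where the last step uses $\ln(1+\beta)\ge2\beta/(2+\beta)$. ∎

### B.3 Proof of Lemma 4.4

Introduce a variable $z_{nj}\ge0$ for each $n$ and each $j$ in the support of $Z_n$. Consider the polytope defined by
$$\sum_jz_{nj}=1\ \ (n\in[N]),\qquad\sum_{n,j}z_{nj}\ln j=\sum_n\mathbb E\ln Z_n,\qquad\sum_{n,j}z_{nj}I_nj=\sum_nI_n\,\mathbb EZ_n.$$
It contains the point $z_{nj}=\Pr[Z_n=j]$. The constructive form of Carathéodory's theorem writes this point as a convex combination of vertices in polynomial time. Sample a vertex $\mathbf z$ from this combination, and let $R_n$ be the least $j$ with $z_{nj}>0$.

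By the constraints, the hypotheses, and Jensen's inequality,
$$\prod_nR_n+\sum_nI_nR_n\le\exp\Big(\mathbb E_\pi\ln\prod_nS_n\Big)+\mathbb E_\pi\sum_nI_nS_n\le\mathbb E_\pi\Big[\prod_nS_n+\sum_nI_nS_n\Big]\le c.$$
Thus $\mathbf r\in F$.

A vertex has at most $N+2$ nonzero coordinates, and each mode has at least one. So at most two modes have more than one, which gives
$$\sum_n\psi_n(R_n)\le\sum_{n,j}z_{nj}\psi_n(j)+2B.$$
Taking the expectation over $\mathbf z$ completes the proof. ∎
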